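# The Optimal Cost–Delay Tradeoff of Distributed Compressed Sensing with Packet Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $N$ sensors on a line, with radio range $R$, that compress a sparse signal in $I$ rounds of local communication. A sink then queries $L$ random sensors, and each reply is erased with probability $p$. Lindberg, Graell i Amat, and Wymeersch bounded the reconstruction error by a noise floor plus a term that decays exponentially in $I$, at a rate of order $(R/N)^2$. Using the same cost and the same delay per round, we raise the rate to nearly $(1-p)LR/N$ and lower the floor to the order that is optimal for linear protocols. We also prove a converse for all protocols and decoders. When the sink receives sufficiently few packets compared with the sparsity, these bounds determine the minimum delay, including its leading constant.

## I. Introduction

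In a large sensor network, the links to the sink can carry packets from only a small fraction of the sensors. Compressed sensing (CS) suits this situation, because the compressed vector is a sum of terms that the sensors compute locally [2]. Forming the sum takes time, however, and packets may be lost. The question is how much delay is needed for a given number of packets and a given accuracy.

Lindberg, Graell i Amat, and Wymeersch [1] studied this question for clustering and for average consensus. Their main bound [1, Thm. 2] needs at least on the order of $(N/R)^2$ rounds to approach its noise floor when $L\ll N$. Accelerated consensus [3], [4] brings the mixing time down to order $N/R$, up to logarithms. In [5], the sensors reconstruct the signal themselves. In [6], the number of measurements needed under erasures is bounded for fixed routes to the sink. Decentralized erasure codes [7] and approximate gradient codes [8] tolerate random losses with logarithmic replication, but they choose freely where the data are placed. To our knowledge, the minimum delay in the model of [1] has not been determined.

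In this paper, we replace consensus by a local erasure code on the sums of small clusters. Our contributions are:

- An error bound for the reconstruction program of [1] that converges at a rate arbitrarily close to $(1-p)LR/N$ (Theorem 1).
- A second decoder whose error lies below the noise floor of [1] and is order-optimal among linear protocols (Theorems 2 and 4).
- A converse for arbitrary protocols, which gives the asymptotically exact minimum delay (Theorem 3 and Corollary 1).

Several ingredients are known. The relaying rule is two-way network coding [9]. Random band matrices appear in [10], [11], and the use of matchings to analyze rank follows [7]. The second decoder combines block-diagonal sensing [12] with a standard Lasso argument (see [13]). Theorem 4 adapts the lower bound of [14].

*Notation:* Vectors and matrices are bold, and sets are calligraphic. We write $\|\cdot\|$ for the Euclidean or operator norm and $\odot$ for the entrywise product. Logarithms are natural.

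## II. System Model

### A. Sensor and Network Model

We use the consensus setting of [1]. The sensors are $\mathcal V=\{0,\dots,N-1\}$, and two sensors are neighbors if their indices differ by at most an integer $R\ge1$. In one round, which takes $D$ time slots, each sensor may reliably broadcast one vector in $\mathbb R^M$ to its neighbors.

After $I$ rounds, a uniformly random set $\mathcal L$ of $L<N$ sensors sends one vector in $\mathbb R^M$ each to the sink. With a cost $C$ per packet, the total cost is $CL$ and the delay is $DI$. These packets are erased independently with probability $p<1$. Let $\mathcal S\subseteq\mathcal L$ be the set of sensors whose packets arrive, and put
$$\ell=(1-p)L,\qquad \kappa=\ell/N .$$
We assume that the sink knows $\mathcal S$, as the orthogonal uplink channels of [1] permit. Random coefficients come from a common seed. The seed, the noise, and the pair $(\mathcal L,\mathcal S)$ are independent.

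### B. Signal Model

Sensor $k$ observes $z_k=x_k+n_k$, where $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$. Let $\mathbf T$ be the unitary discrete Fourier transform. The signal belongs to the set $\mathcal X$ of all $\mathbf x\in\mathbb R^N$ such that $\mathbf{Tx}$ is $K$-sparse and $\|\mathbf x\|^2\le E_X$. We write
$$\mathsf{SNR}=E_X/(N\sigma^2),\qquad s=K\log(eN/K).$$

### C. Goal

For a squared-error target $\Delta$, the outage probability of an estimate $\hat{\mathbf x}$ is
$$P_{\rm out}(\Delta)=\sup_{\mathbf x\in\mathcal X}\Pr\{\|\mathbf x-\hat{\mathbf x}\|^2>\Delta\}.$$
We seek the smallest number of rounds $I^\star$ for which some protocol and decoder achieve $P_{\rm out}(\Delta)\le\delta$.

## III. Compressed Sensing Background

### A. Definition and Performance Measure

Let $\mathbf A\in\mathbb R^{M\times N}$ have i.i.d. $\mathcal N(0,1/M)$ entries, and let $\mathbf y=\mathbf{Az}$. Given an estimate $\hat{\mathbf y}$ of $\mathbf y$, basis pursuit denoising (BPDN) returns a minimizer $\mathbf x^\star$ of $\|\mathbf{Tv}\|_1$ subject to $\|\mathbf{Av}-\hat{\mathbf y}\|\le\varepsilon$.

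Suppose that the restricted isometry constant of order $2K$ of $\mathbf{AT}^{-1}$ is below $\sqrt2-1$. Then [15, Thm. 6.12]
$$\|\mathbf{Ax}-\hat{\mathbf y}\|\le\varepsilon\quad\Longrightarrow\quad\|\mathbf x-\mathbf x^\star\|\le C_1\varepsilon,\tag{1}$$
where $C_1$ depends only on that constant.

Fix a threshold $\varepsilon_{\rm ref}\ge\sigma\sqrt N$ for a sink that knows $\mathbf y$ exactly. Let $P_{\rm ref}$ be the probability that the isometry condition fails, plus $\Pr\{\|\mathbf{An}\|>\varepsilon_{\rm ref}\}$.

### B. Distributed Compressed Sensing by Consensus

We have $\mathbf y=\sum_k\mathbf w_k$, where $\mathbf w_k=\mathbf a_kz_k$ and $\mathbf a_k$ is column $k$ of $\mathbf A$. In [1], the sensors run consensus on the $\mathbf w_k$, and the sink forms
$$\hat{\mathbf y}=\frac N{|\mathcal S|}\sum_{k\in\mathcal S}\mathbf w_k(I).\tag{2}$$
Using a Gaussian approximation, [1, Thm. 2] obtains the threshold
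$$\varepsilon=\varepsilon_{\rm ref}\Big(1+\mu_2^I\sqrt{(1+\mathsf{SNR})\Phi}\Big),\qquad \Phi=\frac{N(N-\bar L)}{\bar L(N-1)},\tag{3}$$
where $\bar L=\ell/(1-p^L)$. Here $\mu_2$ is the second largest eigenvalue of the consensus matrix, and $1-\mu_2$ is of order $(R/N)^2$.

## IV. Distributed Linear Projections using Coded Clusters

### A. Cluster Formation and Operation

Let $I\ge2$, choose $\gamma\in(0,1/2]$, and set
$$\kappa'=(1-\gamma)\kappa,\qquad c=R\Big\lceil\frac{2\log(1/\gamma)}{\kappa'R}\Big\rceil,\qquad b=R(I-1)-c.\tag{4}$$
For $0\le j<H=\lceil N/c\rceil$, define a cluster and its window by
$$\mathcal C_j=[jc,(j+1)c)\cap\mathcal V,\qquad \mathcal W_j=[jc-b,(j+1)c+b)\cap\mathcal V .$$
The cluster sum is $\mathbf y_j=\sum_{k\in\mathcal C_j}\mathbf w_k=\mathbf A_j\mathbf z_{\mathcal C_j}$, where $\mathbf A_j$ consists of the columns of $\mathbf A$ in $\mathcal C_j$.

*Relaying.* Block $i$ is $[iR,(i+1)R)\cap\mathcal V$, and its relay is sensor $iR$. Let $\mathbf v_i$ be the sum of the $\mathbf w_k$ in block $i$, with $\mathbf v_i=\mathbf 0$ for empty blocks.

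- In round 1, each sensor broadcasts $\mathbf w_k$.
- In round 2, relay $i$ broadcasts $\mathbf v_i$.
- In round $t+2$, for $t\ge1$, relay $i$ broadcasts $\mathbf v_{i-t}+\mathbf v_{i+t}$.

After round $t+2$, the broadcasts of relays $i$ and $i+1$ determine $\mathbf v_{i-t},\dots,\mathbf v_{i+t+1}$. This follows by induction, since each new broadcast contains only one unknown term. Relay $i$ has access to the broadcasts of relays $i-1$, $i$, and $i+1$, so it can form its next message.

Every sensor in block $i$ has access to the broadcasts of relays $i$ and $i+1$. After $I$ rounds it therefore knows $\mathbf v_{i-I+2},\dots,\mathbf v_{i+I-1}$. Since $b$ and $c$ are multiples of $R$ and $b+c=R(I-1)$, every sensor in $\mathcal W_j$ knows $\mathbf y_j$.

*Encoding.* Let $G_{kj}$ be independent standard Gaussians for $k\in\mathcal W_j$, independent of $\mathbf A$, and let $G_{kj}=0$ otherwise. When queried, sensor $k$ sends $\sum_jG_{kj}\mathbf y_j$.

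*Decoding.* Let $\mathbf G_{\mathcal S}$ consist of the rows of $\mathbf G$ in $\mathcal S$. If the $j$th unit vector lies in its row space, the sink solves for $\hat{\mathbf y}_j=\mathbf y_j$. Otherwise, cluster $j$ is *lost* and $\hat{\mathbf y}_j=\mathbf 0$. The sink sets $\hat{\mathbf y}=\sum_j\hat{\mathbf y}_j$.

### B. Cost and Delay

Each round fits in the schedule of one consensus iteration, and the sensors need not know $\mathcal L$ in advance. Thus the cost is $CL$ and the delay is at most $DI$, as in [1].

### C. Reconstruction Performance and Robustness

For $\Delta\ge0$, with $E_X/0=\infty$, define
$$\beta=\gamma^{-2}e^{-(1-\gamma)\ell R(I-2)/N},\qquad P_\Delta=5\beta+\beta^2\min\{\ell,E_X/\Delta\}.\tag{5}$$
The next theorem is our counterpart of (3).

**Theorem 1.** *Let $2\le I\le N/(2R)$ and $\mathbf x\in\mathcal X$. Then $\hat{\mathbf y}=\mathbf y$ with probability at least $1-5\beta-\ell\beta^2$. For every $\Delta\ge0$ and $\varepsilon\ge\varepsilon_{\rm ref}+2\sqrt\Delta$, BPDN satisfies $\|\mathbf x-\mathbf x^\star\|\le C_1\varepsilon$ with probability at least $1-P_{\rm ref}-e^{-M/2}-P_\Delta$. In particular, for $\delta>0$ one may take*
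$$\varepsilon=\varepsilon_{\rm ref}\Big(1+2\beta\sqrt{\mathsf{SNR}/\delta}\Big),\tag{6}$$
*with $5\beta+\delta$ in place of $P_\Delta$.*

The proof is in Appendix A.

Neither (3) nor (6) goes below $\varepsilon_{\rm ref}$. The sink can do better by keeping the cluster sums separate. For $\tau>0$, let
$$\hat{\mathbf x}\in\arg\min_{\mathbf v\in\mathbb R^N}\ \frac12\sum_j\|\mathbf A_j\mathbf v_{\mathcal C_j}-\hat{\mathbf y}_j\|^2+\frac{2\tau}{\sqrt K}\|\mathbf{Tv}\|_1 .\tag{7}$$

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Let $M\ge C_2s$, $2\le I\le N/(2R)$, $\Delta\ge0$, and*
$$\tau=5\sigma\sqrt s\,\big(2+\sqrt{c/M}\big)+2\sqrt\Delta .$$
*For every $\mathbf x\in\mathcal X$, we have $\|\mathbf x-\hat{\mathbf x}\|\le40\tau$ with probability at least $1-2e^{-s}-P_\Delta$.*

The proof is in Appendix B. If $R\ell\le N$, then $c\le(1+4\log(1/\gamma))N/\ell$, so the squared error is
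$$O\big(\Delta_0\log(1/\gamma)+\Delta\big),\qquad \Delta_0=\sigma^2s\max\Big\{1,\frac N{\ell M}\Big\}.\tag{8}$$
For $M$ of order $s$, the floor $\Delta_0$ is smaller than $N\sigma^2$ by a factor of order $\min\{\ell,N/M\}$.

## V. Lower Bounds

### A. Consensus with Averaging at the Sink

The first bound applies to every deterministic linear iteration that preserves the average, including accelerated consensus.

**Proposition 1.** *Let $\mathbf w_v(I)=\sum_kQ_{vk}\mathbf w_k$, where each column of $\mathbf Q$ sums to one and $Q_{vk}=0$ for $|v-k|>RI$. Then the estimate (2) satisfies*
$$\mathbb E\{\|\hat{\mathbf y}-\mathbf y\|^2\mid\mathcal S\ne\emptyset\}\ge\Phi\,(\|\mathbf x\|^2+N\sigma^2)\Big(\frac1{2RI+1}-\frac1N\Big).$$

The proof is in Appendix C.

### B. Arbitrary Protocols

We now allow nonlinear processing and packets of any size, and we reveal $\mathcal L$ and $\mathcal S$ to all sensors. The only restriction is that information moves at most $R$ positions per round. An unheard region does not by itself cause an error, because the decoder may fill it in using sparsity. The bound must account for this possibility.

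Let $\pi(w)$ be the probability that $\mathcal S$ misses a given set of $w$ sensors. Drawing the queried sensors one at a time gives
$$\pi(w)\ge\Big(1-\frac{(1-p)w}{N-L}\Big)^L,\qquad w\le N-L.\tag{9}$$

**Theorem 3.** *Let $0<\Delta\le E_X/9$ and $0<\eta<1$. Put*
$$d=\Big\lceil\log\frac{5N^{3/2}(1+\sqrt\Delta/\sigma)}\eta\Big\rceil,\qquad g=\Big\lceil\frac{6Nd}K\Big\rceil,\qquad w=g+2RI .$$
*Suppose that $w\le N$, and let $B=\min\{\lfloor N/w\rfloor,\lfloor E_X/(9\Delta)\rfloor\}$. Every $I$-round protocol and decoder satisfy*
$$P_{\rm out}(\Delta)\ge1-\exp\Big(-\frac{\pi(g+RI)+(B-1)\pi(w)}2\Big)-\eta .\tag{10}$$

The proof is in Appendix D.

### C. Linear Protocols

A protocol is *linear* if, given the seed, $\mathcal L$, and $\mathcal S$, each packet consists of $M$ linear functions of $\mathbf z$.

**Theorem 4.** *Let $K\ge2$ and $0<\Delta\le E_X/8$. For any number of rounds, every linear protocol and every decoder satisfy*
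$$P_{\rm out}(\Delta)\ge1-\frac{12\big(1+8\Delta\sigma^{-2}\min\{1,\ell M/N\}\big)}{K\log(2N/K)} .$$

The proof is in Appendix E. For large $s$, an outage probability below $1/2$ thus requires $\Delta$ to be at least of order $\Delta_0$. This matches (8) for every fixed $\gamma$.

## VI. Results and Discussion

### A. Cost–Delay Tradeoff

Define
$$\Lambda=\min\{\ell,E_X/\Delta\},\qquad m=\max\Big\{\frac12\log\frac\Lambda\delta,\ \log\frac1\delta\Big\}.$$
The first term in $m$ comes from gaps in the interior of the network, and the second from its two ends.

**Corollary 1.** *Let $N\to\infty$, with $0<\delta\le1/2$, $9\Delta\le E_X$, $\Delta/\sigma^2\le N^{O(1)}$, $M\ge C_2s$, $R\ell\le N$, and $L=o(N)$. Suppose that*
$$\Delta/\Delta_0\to\infty,\qquad m\to\infty,\qquad m=o(\ell),\qquad \ell\log(N/\delta)=o(Km).\tag{11}$$
*Then*
$$I^\star=(1+o(1))\,\frac{N\,m}{(1-p)LR},\tag{12}$$
*and the protocol of Section IV with decoder (7) attains this value.*

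The proof is in Appendix F.

The last condition in (11) holds if $\ell=o(K/\log N)$. It also holds if $\ell=o(K)$ and $\Lambda$ grows as a power of $N$. Some such restriction is necessary for the converse, since $O(K\log^4N)$ random raw samples give error $O(\sigma\sqrt N)$ without local communication [16]. Theorems 1 and 2 have no such restriction.

The criterion of [1] is an error of at most $\nu C_1\varepsilon_{\rm ref}$, for a fixed $\nu>1$ and $\varepsilon_{\rm ref}$ of order $\sigma\sqrt N$. Then $\Lambda$ is of order $\min\{\ell,\mathsf{SNR}\}$. For fixed $\delta$, and under the conditions of Corollary 1, the delays compare as follows.

| Method | Rounds |
|---|---|
| Consensus, according to (3) | order $(N/R)^2\log(\mathsf{SNR}\cdot N/\ell)$ |
| Any iteration in Proposition 1, to reach $\mathbb E\lVert\hat{\mathbf y}-\mathbf y\rVert^2\le N\sigma^2$ | at least order $\frac N{R\ell}\Lambda$ |
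| Coded clusters | $(1+o(1))\frac N{2R\ell}\log\Lambda$ |
| Any protocol and decoder | at least $(1-o(1))\frac N{2R\ell}\log\Lambda$ |

For example, take $N=10^6$, $R=10$, $L=1000$, and $p=0.2$. With $\mathsf{SNR}=3$, $\nu=1.1$, and the value $\cos(\pi R/2N)$ used for $\mu_2$ in [1], bound (3) asks for about $5\times10^{10}$ rounds. Making $\mathbf y$ known to every sensor takes at least $10^5$ rounds. By Theorem 1 with $\gamma=0.2$, the sink obtains $\mathbf y$ exactly after $1525$ rounds with probability above $0.99$, at any SNR.

### B. Robustness to Packet Erasures

Erasures enter (12) only through $\ell=(1-p)L$. Multiplying the number of queries by $1/(1-p)$ therefore compensates for them.

With the uncoded clustering of [1, Thm. 1], an expected fraction of about $p$ of the signal energy is lost. With coded clusters, Appendix A bounds this fraction by $\beta^2$, apart from a boundary event of probability at most $5\beta$. A repetition code in the spirit of [8], where all $RI+1$ sensors of a cluster hold its sum, loses a cluster with probability $\pi(RI+1)$. For $L,RI\ll N$, this is about $e^{-\kappa RI}$. Overlapping windows double the exponent as $\gamma\to0$, and Theorem 3 shows that this is optimal in the regime of Corollary 1.

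## VII. Conclusion

Coding the sums of small clusters improves both the convergence rate and the noise floor of the consensus bound in [1]. In the regime of Corollary 1, the resulting delay is asymptotically the smallest possible under uniformly random queries. The bounds are intended for large networks, and their absolute constants are not optimized. Like [1], we assume exact real-valued packets and reliable local links. Quantization, the conditioning of $\mathbf G_{\mathcal S}$, and the exact tradeoff for $\ell$ comparable to $K$ remain open.

## Appendix A: Proof of Theorem 1

Let $E_{\rm lost}=\sum_{j\text{ lost}}\|\mathbf x_{\mathcal C_j}\|^2$. We first prove that
$$\Pr\{\text{some cluster is lost}\}\le5\beta+\ell\beta^2,\qquad \Pr\{E_{\rm lost}>\Delta\}\le P_\Delta .\tag{13}$$
By (4), $e^{-\kappa'c}\le\gamma^2$ and $e^{-\kappa'b}\le\beta$. If $b<0$, then $\beta>1$ and there is nothing to prove. Assume that $b\ge0$. Then $b,c\le N/2$. Also $H\le2N/c\le\ell$, since $\log(1/\gamma)\ge1-\gamma$.

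*Step 1: a lost cluster lies in a deficient interval.* For a set $\mathcal J$ of cluster indices, put $\mathcal W_{\mathcal J}=\bigcup_{j\in\mathcal J}\mathcal W_j$. Call $\mathcal J$ *deficient* if $|\mathcal S\cap\mathcal W_{\mathcal J}|<|\mathcal J|$.

Almost surely, each minor of $\mathbf G$ that is a nonzero polynomial in the random entries is nonzero. By Hall's marriage theorem, a set of columns of $\mathbf G_{\mathcal S}$ is then linearly independent if and only if it has no deficient subset.

If $j$ is lost, some vector in the kernel of $\mathbf G_{\mathcal S}$ has a nonzero $j$th entry. Choose such a vector with minimal support $\mathcal J_0$. Every proper subset of $\mathcal J_0$ is independent. Indeed, a nonzero kernel vector supported on a proper subset would either involve $j$, or could be used to cancel an entry other than the $j$th. Both cases contradict minimality. Hence $\mathcal J_0$ is deficient and none of its proper subsets is.

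The set $\mathcal W_{\mathcal J_0}$ consists of consecutive sensors. Otherwise $\mathcal J_0$ would split into two nonempty parts with disjoint windows, and one part would be deficient. The smallest interval of indices containing $\mathcal J_0$ therefore has the same window, and is deficient too.

*Step 2: the probability of deficiency.* Hoeffding [17, Thm. 4] showed that a continuous convex function of a sample sum has no larger mean without replacement than with replacement. For a fixed $\mathcal W\subseteq\mathcal V$, this gives
$$\mathbb E\,\gamma^{|\mathcal S\cap\mathcal W|}=\mathbb E\,(p+(1-p)\gamma)^{|\mathcal L\cap\mathcal W|}\le(1-\kappa')^{|\mathcal W|}.$$
By Markov's inequality, an interval $\mathcal J$ of $u$ indices satisfies
$$\Pr\{\mathcal J\text{ is deficient}\}\le\gamma^{-(u-1)}e^{-\kappa'|\mathcal W_{\mathcal J}|}.\tag{14}$$

*Step 3: the ends of the network.* Let $\mathcal F$ be the event that the window of some deficient interval contains sensor $0$ or sensor $N-1$.

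If the window contains both, the set of all $H$ indices is deficient. Since $\gamma^{-(H-1)}\le e^{\kappa'N/2}$, (14) bounds the probability of this by $e^{-\kappa'N/2}\le\beta$.

If the window contains exactly one, extend the interval to that end. The window does not change, so the interval remains deficient. If it now has $u$ indices, its window has at least $(u-1)c+b$ sensors, and (14) is at most $\beta\gamma^{u-1}$. Summing over $u$ and the two ends gives at most $4\beta$. Thus $\Pr\{\mathcal F\}\le5\beta$.

*Step 4: the interior.* A window of $u$ consecutive clusters that contains neither end has exactly $uc+2b$ sensors. At most $u$ intervals of length $u$ contain a given $j$. Hence
$$\Pr\{j\text{ is lost},\ \mathcal F^c\}\le\beta^2\sum_{u\ge1}u\gamma^{u+1}=\frac{\beta^2\gamma^2}{(1-\gamma)^2}\le\beta^2 .$$
A union bound over the $H\le\ell$ clusters gives the first part of (13). Moreover, $\mathbb E\{E_{\rm lost}\mathbb I_{\mathcal F^c}\}\le\beta^2E_X$. Markov's inequality and the first part give the second.

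*Step 5: reconstruction.* If no cluster is lost, then $\hat{\mathbf y}=\mathbf y$. In general, let $\mathbf h\in\{0,1\}^N$ indicate the sensors in recovered clusters. Then
$$\hat{\mathbf y}-\mathbf{Ax}=\mathbf A(\mathbf h\odot\mathbf n)-\mathbf A((\mathbf 1-\mathbf h)\odot\mathbf x).$$
The pair $(\mathbf h,\mathbf n)$ is independent of $\mathbf A$. For fixed $\mathbf v$, the norm $\|\mathbf{Av}\|$ is distributed as $\|\mathbf v\|\chi_M/\sqrt M$.

The first term therefore exceeds $\varepsilon_{\rm ref}$ in norm with probability at most $\Pr\{\|\mathbf{An}\|>\varepsilon_{\rm ref}\}$. The second exceeds $2\sqrt{E_{\rm lost}}$ in norm with probability at most $e^{-M/2}$. The error bound follows from (1) and (13). Taking $\Delta=\beta^2E_X/\delta$ gives (6). ∎

## Appendix B: Proof of Theorem 2

Let $\boldsymbol\Psi=\operatorname{diag}(\mathbf A_0,\dots,\mathbf A_{H-1})$ and $r=\min\{N,1600K\}$. Let $\Sigma_k$ be the set of $\mathbf v\in\mathbb C^N$ for which $\mathbf{Tv}$ is $k$-sparse.

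*Step 1: the matrix.* A standard Gaussian $M\times k$ matrix has largest singular value at most $\sqrt M+\sqrt k+t$. For $k\le M$, its smallest singular value is at least $\sqrt M-\sqrt k-t$. Each statement fails with probability at most $e^{-t^2/2}$ [18, Thm. II.13].

Fix a cluster $\mathcal C_j$ and $r$ frequencies. For signals with these frequencies, the real and imaginary parts of $\mathbf v_{\mathcal C_j}$ lie in a real subspace of dimension at most $2r$. For large $C_2$, we have $\sqrt{2r}\le\sqrt M/8$. Apply the singular value bounds to each such subspace with $t=\sqrt M/8$, and to each $\mathbf A_j$ with $t=\sqrt M$. We obtain
$$\tfrac34\|\mathbf v_{\mathcal C_j}\|\le\|\mathbf A_j\mathbf v_{\mathcal C_j}\|\le\tfrac54\|\mathbf v_{\mathcal C_j}\|,\qquad\|\boldsymbol\Psi\|\le2+\sqrt{c/M},\tag{15}$$
for all $j$ and all $\mathbf v\in\Sigma_r$. Since $H\le N\le e^s$ and $\binom Nr\le e^{1600s}$, the failure probability is at most
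$$e^s\big(2e^{1600s-M/128}+e^{-M/2}\big)\le e^{-s}$$
for large $C_2$.

*Step 2: the perturbation.* Condition on $\mathbf A$ and $\mathbf h$, and assume (15) and $E_{\rm lost}\le\Delta$. The stacked vector of the $\hat{\mathbf y}_j$ equals $\boldsymbol\Psi\mathbf x+\mathbf e-\mathbf f$, where
$$\mathbf e=\boldsymbol\Psi(\mathbf h\odot\mathbf n),\qquad \mathbf f=\boldsymbol\Psi((\mathbf 1-\mathbf h)\odot\mathbf x).$$
By (15), $\|\mathbf f\|\le\frac54\sqrt\Delta$. The vector $\mathbf e$ is centered Gaussian with covariance at most $\sigma^2\|\boldsymbol\Psi\|^2\mathbf I$.

For each set of $K$ frequencies, the real and imaginary parts of $\boldsymbol\Psi\mathbf v$ lie in a subspace of dimension at most $2K$. By Gaussian concentration, the projection of $\mathbf e$ on this subspace has norm at most $\sigma\|\boldsymbol\Psi\|(\sqrt{2K}+2\sqrt s)$, except with probability $e^{-2s}$. There are at most $e^s$ such sets. Since $K\le s$ and $\frac54(\sqrt2+2)<5$, with probability at least $1-e^{-s}$ we have
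$$|\langle\mathbf e-\mathbf f,\boldsymbol\Psi\mathbf v\rangle|\le\tau\|\mathbf v\|\qquad\text{for all }\mathbf v\in\Sigma_K.\tag{16}$$

*Step 3: the error.* Put $\mathbf v=\hat{\mathbf x}-\mathbf x$ and $\rho=\|\mathbf{Tv}\|_1/\sqrt K$. Sort the entries of $\mathbf{Tv}$ by decreasing magnitude and split them into groups of size $k$. This gives $\mathbf v=\sum_{i\ge0}\mathbf v^{(i)}$, with $\mathbf v^{(i)}\in\Sigma_k$ and
$$\|\mathbf v^{(0)}\|\le\|\mathbf v\|,\qquad\sum_{i\ge1}\|\mathbf v^{(i)}\|\le\|\mathbf{Tv}\|_1/\sqrt k.$$
Using $k=K$ in (16) and $k=r$ in (15), we get
$$|\langle\mathbf e-\mathbf f,\boldsymbol\Psi\mathbf v\rangle|\le\tau(\|\mathbf v\|+\rho),\qquad\|\boldsymbol\Psi\mathbf v\|\ge\tfrac34\|\mathbf v\|-\tfrac1{20}\rho .$$
When $r=N$, the second inequality follows directly from (15).

Sparsity of $\mathbf{Tx}$ gives $\|\mathbf{Tx}\|_1-\|\mathbf T\hat{\mathbf x}\|_1\le\sqrt K(2\|\mathbf v\|-\rho)$. Comparing the objective in (7) at $\hat{\mathbf x}$ and at $\mathbf x$ now yields
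$$\tfrac12\|\boldsymbol\Psi\mathbf v\|^2\le\tau(\|\mathbf v\|+\rho)+2\tau(2\|\mathbf v\|-\rho)=\tau(5\|\mathbf v\|-\rho).$$
Thus $\rho\le5\|\mathbf v\|$, so $\|\boldsymbol\Psi\mathbf v\|\ge\|\mathbf v\|/2$ and $\|\mathbf v\|\le40\tau$. Adding the failure probabilities, including (13), completes the proof. ∎

## Appendix C: Proof of Proposition 1

Here $\hat{\mathbf y}=\sum_kh_k\mathbf a_kz_k$, with $h_k=(N/|\mathcal S|)\sum_{v\in\mathcal S}Q_{vk}$. Averaging over $\mathbf A$ and $\mathbf n$ gives
$$\mathbb E\{\|\hat{\mathbf y}-\mathbf y\|^2\mid\mathcal S\}=\sum_k(x_k^2+\sigma^2)(h_k-1)^2 .$$
Given $|\mathcal S|=t\ge1$, the set $\mathcal S$ is uniform. Hence $h_k$ has mean one and variance
$$\frac{N(N-t)}{t(N-1)}\Big(\sum_vQ_{vk}^2-\frac1N\Big).$$
By Cauchy–Schwarz, $\sum_vQ_{vk}^2\ge1/\min\{N,2RI+1\}$. The first factor is convex in $t$, and $\mathbb E\{|\mathcal S|\mid\mathcal S\ne\emptyset\}=\bar L$. By Jensen's inequality, its mean is at least $\Phi$. ∎

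## Appendix D: Proof of Theorem 3

We construct $B$ localized pulses that share the same $K$ frequencies, and give them independent signs.

*Step 1: one pulse.* Since $g\le N$, we have $K/d\ge6$. Let $q$ be the largest odd integer not exceeding $K/d$, so that $q\ge2K/(3d)$. Define
$$\psi(k)=\Big(\frac1q\sum_{|f|\le(q-1)/2}e^{2\pi \mathrm i fk/N}\Big)^d .$$
This real function has at most $d(q-1)+1\le K$ frequencies, and $\psi(0)=1$. Summing the geometric series gives
$$|\psi(k)|\le\big(N/(2q|k|)\big)^d,\qquad 0<|k|\le N/2.$$
Thus $|\psi|\le e^{-d}$ outside a cyclic interval of at most $eN/q+1\le g$ points.

Normalize $\psi$ to unit norm. For $0\le i<B$, let $\boldsymbol\phi_i$ be a cyclic shift that places this interval inside $\mathcal U_i=[iw,iw+g)$. Let $\tilde{\boldsymbol\phi}_i$ equal $\boldsymbol\phi_i$ on $\mathcal U_i$ and zero elsewhere. Then
$$\|\boldsymbol\phi_i-\tilde{\boldsymbol\phi}_i\|\le\omega:=\sqrt Ne^{-d},\qquad B\omega\le\frac\eta{5(1+\sqrt\Delta/\sigma)} .$$

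*Step 2: the signals.* For $\mathbf u\in\{\pm1\}^B$, put $\mathbf x_{\mathbf u}=2\sqrt\Delta\sum_iu_i\boldsymbol\phi_i$, and define $\tilde{\mathbf x}_{\mathbf u}$ in the same way from the $\tilde{\boldsymbol\phi}_i$. Then
$$\|\mathbf x_{\mathbf u}-\tilde{\mathbf x}_{\mathbf u}\|\le\tfrac25\min\{\sqrt\Delta,\eta\sigma\}.\tag{17}$$
The $\tilde{\boldsymbol\phi}_i$ have disjoint supports and norms in $[4/5,1]$. Hence $\|\mathbf x_{\mathbf u}\|^2\le9B\Delta\le E_X$. Shifts preserve the frequency support, so $\mathbf x_{\mathbf u}\in\mathcal X$.

Distinct signals $\mathbf x_{\mathbf u}$ are at distance at least $(\frac{16}5-\frac45)\sqrt\Delta>2\sqrt\Delta$. Consequently, an estimate with squared error at most $\Delta$ identifies $\mathbf u$ by nearest-neighbor decoding.

*Step 3: hidden signs.* Let $\mathbf u$ be uniform. By (17) and Pinsker's inequality, replacing $\mathbf x_{\mathbf u}$ by $\tilde{\mathbf x}_{\mathbf u}$ changes the law of $\mathbf z$ by at most $\eta$ in total variation. We make this replacement.

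Let $\mathcal N_i$ be the set of sensors within distance $RI$ of $\mathcal U_i$. These sets are disjoint, with $|\mathcal N_0|\le g+RI$ and $|\mathcal N_i|\le w$. If $\mathcal S\cap\mathcal N_i=\emptyset$, no received packet depends on $u_i$. With $Z$ such indices, the conditional probability of identifying $\mathbf u$ is at most $2^{-Z}$. Averaging over the erasures, with $0^0=1$, gives
$$\mathbb E\,2^{-Z}=\mathbb E\prod_i\Big(1-\tfrac12p^{|\mathcal L\cap\mathcal N_i|}\Big).$$

The membership indicators of a uniform $L$-subset are negatively associated [19]. In particular, for nonnegative nondecreasing functions of disjoint groups of them, the mean of the product is at most the product of the means. Therefore
$$\mathbb E\,2^{-Z}\le\prod_i\Big(1-\tfrac12\pi(|\mathcal N_i|)\Big).$$
Since $\pi(\cdot)$ is nonincreasing and $1-t\le e^{-t}$, (10) follows. ∎

## Appendix E: Proof of Theorem 4

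Put $k=\lfloor K/2\rfloor$ and $q=\lfloor N/k\rfloor\ge2$. Form $k$ disjoint groups of $q$ vectors from the real orthonormal Fourier basis. Choose one vector and one sign uniformly and independently in each group. Let $\mathbf x$ be $\alpha=\sqrt{8\Delta/k}$ times the signed sum. Each basis vector uses at most two frequencies, so $\mathbf x\in\mathcal X$. Also $\mathbb E\,\mathbf{xx}^{\mathsf T}\preceq(\alpha^2/q)\mathbf I$.

Two such signals in one ball of radius $\sqrt\Delta$ differ in at most $4\Delta/(2\alpha^2)=k/4$ groups. The ball therefore contains at most $2^k(2q)^{k/4}\le(2q)^{3k/4}$ signals. Its prior probability is at most $(2q)^{-k/4}$.

Given the seed, $\mathcal L$, and $\mathcal S$, the received packets are a function of $\boldsymbol\Pi\mathbf z$, where $\boldsymbol\Pi$ is an orthogonal projection of rank at most $\min\{N,M|\mathcal S|\}$. Since $kq\ge N/2$, the mutual information $\mathcal I$ between $\mathbf x$ and everything known to the sink satisfies
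$$\mathcal I\le\frac{\mathbb E\|\boldsymbol\Pi\mathbf x\|^2}{2\sigma^2}\le\frac{\alpha^2\min\{N,\ell M\}}{2q\sigma^2}\le\frac{8\Delta}{\sigma^2}\min\Big\{1,\frac{\ell M}N\Big\}.$$
Apply the data processing inequality to the success event, under the joint law and under the product of the marginals. This gives
$$\Pr\{\|\mathbf x-\hat{\mathbf x}\|^2\le\Delta\}\cdot\frac k4\log(2q)\le\mathcal I+\log2 .$$
The claim follows from $k\ge K/3$ and $2q\ge2N/K$. ∎

## Appendix F: Proof of Corollary 1

Fix $a\in(0,1)$. By the definition of $m$,
$$\max\{e^{-m},\Lambda e^{-2m}\}=\delta .\tag{18}$$
Since $\kappa R\le1$ and $m\to\infty$, rounding $I$ has a negligible effect.

*Achievability.* Take $I=\lceil(1+a)m/(\kappa R)\rceil$. Then $RI=o(N)$, because $m=o(\ell)$. Let $\gamma\to0$ so slowly that $\log(1/\gamma)=o(\min\{m,\Delta/\Delta_0\})$.

Apply Theorem 2 with $10^{-4}\Delta$ in place of $\Delta$. The bound on $c$ preceding (8) gives $40\tau\le(0.8+o(1))\sqrt\Delta$. Also $\beta=e^{-(1+a-o(1))m}$, so $5\beta+10^4\Lambda\beta^2=o(\delta)$ by (18).

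Finally, $m\le\log(N/\delta)$ and (11) imply $\ell=o(K)$. Thus $\log(1/\delta)\le m=o(s)$, and $2e^{-s}=o(\delta)$. Hence $P_{\rm out}(\Delta)\le\delta$ for large $N$.

*Converse.* Since a protocol may idle, it suffices to exclude $I=\lfloor(1-a)m/(\kappa R)\rfloor$. Apply Theorem 3 with $\eta=\delta/2$. Then $d=O(\log(N/\delta))$, so $\kappa g=o(m)$ by (11). For large $N$, it follows that $w\le2m/\kappa=o(N)$ and $B\ge\Lambda/(18m)$. By (9) and $L=o(N)$,
$$\pi(g+RI)\ge e^{-(1-a+o(1))m},\qquad B\pi(w)\ge\Lambda e^{-2(1-a+o(1))m}.$$
The numerator in the exponent of (10) is at least the larger of these two quantities. By (18), it is at least $\delta e^{(a-o(1))m}$, which eventually exceeds $6\delta$. For $0<\delta\le1/2$, concavity gives $1-e^{-3\delta}>3\delta/2$. Therefore $P_{\rm out}(\Delta)>\delta$.

Since $a$ was arbitrary, (12) follows. ∎
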